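# Rethinking the Proof of the Aggregation–Estimation Tradeoff

Claude

*Autonomous unpublished manuscript*

## Abstract

Pooling the answers observed at nearby contexts turns single labels into an estimate of a response distribution. The main theorem of Wang, Chen and Wen (2026) bounds the resulting total variation error in terms of the pooling radius and the effective number of actions of the target. The usual analysis centers the pooled label at its mean. This produces the effective number of actions of the neighborhood average, and a second argument is needed to return to the target. We give a proof with no second argument. We first scale each pooled frequency down so that its mean does not exceed the target probability. One triangle inequality then gives the bias term and the correct statistical term together. The proof needs no auxiliary lemma, case analysis, coupling or differentiation. It yields the full theorem with explicit constants that do not depend on the number of actions.

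## 1 Introduction

In LLM-based social simulation, a model should reproduce the distribution of a person's answers, although the data record one answer per context. Wang et al. (2026) address this with Subjectivity-Adaptive soft-Label Training (SALT), which fits the model to the answer frequencies in a ball around each context. Their Theorem 1, the *aggregation–estimation tradeoff*, determines the radius of the ball. Its distinctive feature is that the statistical error depends on the effective number of actions at the center, which can be far smaller than the number $K$ of available actions.

The standard way to prove such a bound is to split the error at the mean of the estimator. However, that mean is an average over the neighbors, so the variance calculation describes the wrong distribution. Wang et al. pass back to the target with a continuity estimate that depends on $K$. This dependence can be removed by a truncation argument (Berend and Kontorovich, 2012; Mazzetto, 2024) or by coupling the data with a second sample. Each of these adds a stage to the proof.

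We split the error at a different point. If a pooled frequency has too large a mean, we multiply it by the factor that brings its mean down to the target probability. Frequencies are nonnegative, so the expected cost of this change is exactly the bias, which must be paid anyway. The variance of the rescaled frequency is controlled by the target probability.

The paper contributes in three ways. (i) For the problem, we show that the usual statistical bound can be vacuous while the bound in the theorem tends to zero. (ii) For the proof, we replace the decomposition and the return to the target by one scalar inequality. (iii) For the statement, we obtain explicit constants free of $K$. The complete proof is Appendix C.2.

## 2 Preliminaries

### 2.1 Formulation of Context Aggregation

Let $\mathcal G_g$ be a group of $n_g$ contexts sharing the actions $1,\dots,K$, with embedding distance $d$. Each context $x'$ has a response distribution $\phi^*(\cdot\mid x')$ and one observed action $a(x')$. Write $D_{\rm TV}(P,Q)=\frac12\sum_k|P_k-Q_k|$. We use the same two hypotheses as Wang et al. The first is their Assumption 1, and the second is the sampling model of their Appendix C.5.

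**Assumption 1 (Smoothness).** For some $L>0$ and all contexts $x,x'$,
$$D_{\rm TV}\big(\phi^*(\cdot\mid x),\phi^*(\cdot\mid x')\big)\le L\,d(x,x').$$

**Assumption 2 (Sampling).** The actions $a(x')$ are independent, and $a(x')$ has law $\phi^*(\cdot\mid x')$.

Fix $x\in\mathcal G_g$ and $r>0$. Let $\mathcal N(x)=\{x'\in\mathcal G_g:d(x',x)\le r\}$ and $m=|\mathcal N(x)|\ge1$. The target, the soft label and the mean of the soft label are
$$
p_k=\phi^*(k\mid x),\qquad
\hat\phi_k=\frac1m\sum_{x'\in\mathcal N(x)}\mathbf 1[a(x')=k],\qquad
q_k=\frac1m\sum_{x'\in\mathcal N(x)}\phi^*(k\mid x').
$$
The model's distribution $\phi_\theta=\phi_\theta(\cdot\mid x)$ may depend on the data in any way. Its optimization error is $\varepsilon_{\rm opt}=\mathbb E\,D_{\rm TV}(\phi_\theta,\hat\phi)$.

### 2.2 The Target Bound

**Definition 1 (Effective number of actions; Wang et al., 2026).** For a distribution $P$, let $K_{\rm eff}(P)=(\sum_k\sqrt{P_k})^2$. Put $K^*_{\rm eff}=K_{\rm eff}(p)$.

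Suppose that $m\asymp n_gr^{d_{\mathcal X}}$, where $d_{\mathcal X}>0$ is the intrinsic dimension. The theorem of Wang et al. asserts that
$$
\mathbb E\,D_{\rm TV}(\phi_\theta,p)\lesssim\varepsilon_{\rm opt}+B(r),
\qquad B(r):=Lr+\sqrt{\frac{K^*_{\rm eff}}{n_gr^{d_{\mathcal X}}}}. \tag{1}
$$
It also identifies, up to constants, the radius that minimizes $B$ and the resulting rate.

### 2.3 The Current Mean-Centered Argument

The existing proof passes from $\hat\phi$ to $q$ and then to $p$. Its Lemmas 1 and 2 give
$$
\mathbb E\,D_{\rm TV}(\phi_\theta,p)\le\varepsilon_{\rm opt}+Lr+\frac12\sqrt{\frac{K_{\rm eff}(q)}{m}}. \tag{2}
$$
To replace $K_{\rm eff}(q)$ by $K^*_{\rm eff}$, it appeals to the continuity estimate
$$
\Big|\sqrt{K_{\rm eff}(q)}-\sqrt{K_{\rm eff}(p)}\Big|\le\sqrt{2K\,D_{\rm TV}(q,p)}. \tag{3}
$$

## 3 Analysis of the Mean-Centered Argument

Inserting (3) into (2) leaves the extra term $\sqrt{KLr/(2m)}$. This is harmless if the constant in (1) may depend on $K$. Under that reading, however, $K^*_{\rm eff}\in[1,K]$ is itself of constant order and plays no role. The informative reading of (1) has a constant independent of $K$, and no improvement of (3) can extract it from (2).

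**Proposition 1 (The mean-centered bound can be vacuous).** For every integer $j\ge2$ there is an instance of Assumptions 1 and 2 with $L=d_{\mathcal X}=K^*_{\rm eff}=1$ and $n_gr\le m\le2n_gr$ such that
$$
B(r)=\frac2j,\qquad\text{while}\qquad\frac12\sqrt{\frac{K_{\rm eff}(q)}m}\ge1.
$$

Appendix C.1 gives the construction, in which the neighbors spread a little mass over many actions that the target never takes. The proposition motivates the next section but is not used in the proof of the theorem.

## 4 Rescaling Before Centering

Fix an action $k$ and choose $w_k\in[0,1]$ with $w_kq_k=\min(p_k,q_k)$. The proof rests on the identity
$$
\hat\phi_k-p_k=
\underbrace{(1-w_k)\hat\phi_k}_{\text{excess}}
-\underbrace{(p_k-w_kq_k)}_{\text{shortfall}}
+\underbrace{w_k(\hat\phi_k-q_k)}_{\text{fluctuation}}. \tag{4}
$$
The excess and the shortfall are nonnegative, and their means add up to $|q_k-p_k|$. The fluctuation is centered and has variance at most $p_k/m$. Summing over the actions gives the theorem. The weights belong only to the analysis, and the soft label is unchanged.

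**Theorem 1 (Aggregation–estimation tradeoff, with explicit constants).** Let Assumptions 1 and 2 hold.

**(a)** For every $r>0$,
$$
\mathbb E\,D_{\rm TV}(\phi_\theta,p)\le\varepsilon_{\rm opt}+Lr+\frac12\sqrt{\frac{K^*_{\rm eff}}m}. \tag{5}
$$
If $m\ge c\,n_gr^{d_{\mathcal X}}$ with $c>0$, the right side is at most $\varepsilon_{\rm opt}+C\,B(r)$, where $C=\max\{1,1/(2\sqrt c)\}$.

**(b)** Define
$$
r^*=\left(\frac{K^*_{\rm eff}}{n_gL^2}\right)^{1/(d_{\mathcal X}+2)}. \tag{6}
$$
Then $B(r^*)\le2\inf_{r>0}B(r)$, and every minimizer of $B$ lies in $[4^{-1/d_{\mathcal X}}r^*,\,2r^*]$. If $m\ge c\,n_gr^{d_{\mathcal X}}$ holds at $r=tr^*$, then at this radius
$$
\mathbb E\,D_{\rm TV}(\phi_\theta,p)\le\varepsilon_{\rm opt}
+C\big(t+t^{-d_{\mathcal X}/2}\big)
\left(\frac{L^{d_{\mathcal X}}K^*_{\rm eff}}{n_g}\right)^{1/(d_{\mathcal X}+2)}. \tag{7}
$$
The last factor is at most $(L^{d_{\mathcal X}}K/n_g)^{1/(d_{\mathcal X}+2)}$, with equality for uniform $p$.

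See Appendix C.2 for the proof. Part (a) gives Equation (16) of Wang et al. Part (b), with $t\asymp1$, gives their Equation (17) and their worst-case rate. Only the lower bound on the neighborhood size is needed, and pairwise independence of the actions suffices.

**Random contexts.** The condition on neighborhood size may also be imposed on the population. Suppose the other $n_g-1$ contexts are drawn independently, each lying within distance $r$ of $x$ with probability $\mu\ge c\,r^{d_{\mathcal X}}$. If Assumption 2 holds conditionally on the contexts, the bound $\varepsilon_{\rm opt}+C\,B(r)$ remains valid (Appendix C.3).

## 5 Comparison with Other Proofs

We compare with the three other routes known to us. All four use the variance of an average of indicators, and they differ in how they reach the target $p$. The table omits $\varepsilon_{\rm opt}$ and writes $S=\sqrt{K^*_{\rm eff}/m}$.

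| Route | Additional ingredients | Bound |
|---|---|---|
| Continuity (Wang et al., 2026) | The estimate (3) | $Lr+\frac12S+\sqrt{KLr/(2m)}$ |
| Truncation | A truncated functional, a statistical bound in terms of it, and its Lipschitz property | $3Lr+S$ |
| Coupling | Maximal couplings, a second sample, and a comparison of two empirical distributions | $Lr+\frac12S$ |
| Rescaling (this paper) | One weight per action | $Lr+\frac12S$ |

**Truncation.** Let $\Lambda_m(P)=\sum_k\min\{P_k,\sqrt{P_k/m}\}$. The separation of small and large probabilities in Berend and Kontorovich (2012, Lemma 9) extends to non-identical samples and gives $\mathbb E\,D_{\rm TV}(\hat\phi,q)\le\Lambda_m(q)$. Mazzetto (2024, Section 3) proves $|\Lambda_m(q)-\Lambda_m(p)|\le2D_{\rm TV}(q,p)$ by dividing the actions into four classes. Since $\Lambda_m(p)\le S$, the $K$-free form of (1) already follows from these ideas. Our proof needs neither the functional nor any statement about its stability.

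**Coupling.** A folklore alternative enlarges the probability space and couples each $a(x')$ maximally with a draw from $p$, independently across neighbors. One bounds the distance between the two empirical distributions by the fraction of mismatches, and then proves the i.i.d. bound for the new sample. Our proof does only this last calculation, on the original sample and with a weight inserted. When $q=p$ and $w_k=1$, it reduces to the usual proof of the i.i.d. bound.

## 6 Conclusion

The extra stage in proofs of the aggregation–estimation tradeoff comes from measuring fluctuations at the neighborhood average. Rescaling each frequency before centering it removes that stage. The theorem then follows from one scalar inequality, and the effective number of actions of the target appears directly.

# Appendix

## A Limitations

As in the original theorem, the radius is chosen without looking at the labels, and its optimality refers to the upper bound $B$. The model-based radius used in the implementation of SALT is not covered.

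The labels must also be draws from the response distributions, as the original proof requires. The modal labels used in the experiments of Wang et al. fall outside this model. For example, if every context has distribution $(0.6,0.4)$, pooling the modes gives error $0.4$ at every radius.

## B Related Work and Positioning

**Local averaging.** The soft label is a Nadaraya–Watson estimator with a flat kernel (Nadaraya, 1964; Watson, 1964). Balancing bias against variance to obtain the exponent $1/(d_{\mathcal X}+2)$ is classical (Györfi et al., 2002). Bénézet et al. (2024) study related estimators of conditional distributions in Wasserstein distance. The tradeoff proved here is the statement of Wang et al. (2026), and our contribution is its proof.

**Empirical distributions and drift.** For i.i.d. samples, the bound $\frac12\sum_k\sqrt{p_k/m}$ and the variance calculation that we reuse appear in Berend and Kontorovich (2012, Lemma 8). Mazzetto and Upfal (2023, Section 4.2) give the mean-centered argument for non-identical samples. The closest earlier work is Mazzetto (2024), whose bound under drift already depends on the complexity of the target alone. That work also treats adaptive window selection and high-probability guarantees, which we do not address.

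**Maximal coupling.** The overlap $\min(p_k,q_k)$ is the basic object of maximal coupling (Lindvall, 1992), and $w_k$ is the familiar acceptance probability in its construction by rejection. Our choice of weight comes from there. Identity (4) uses it as a deterministic multiplier, so no coupling has to be built. We know of no earlier use of (4) for this bound.

## C Theoretical Proofs

### C.1 Proof of Proposition 1 (The Mean-Centered Bound Can Be Vacuous)

Let $n_g=j^3$ and $K=16j^3+1$. Take the contexts $0,1/n_g,\dots,(n_g-1)/n_g$ on the real line, with independent actions drawn from
$$
\phi^*(\cdot\mid y)=\Big(1-y,\ \frac y{K-1},\dots,\frac y{K-1}\Big).
$$
The distributions at $y$ and $y'$ are at total variation distance $|y-y'|$, so $L=1$.

Take $x=0$ and $r=1/j$. Then $K^*_{\rm eff}=1$, $n_gr=j^2$, $m=j^2+1\le2j^2$ and $B(r)=2/j$. The mean of $y$ over $\mathcal N(x)$ is $1/(2j)$, so $q_k=1/(2j(K-1))$ for $k\ge2$. Hence
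$$
K_{\rm eff}(q)\ge\frac{K-1}{2j}=8j^2\ge4m. \qquad\blacksquare
$$

### C.2 Proof of Theorem 1 (Aggregation–Estimation Tradeoff)

**Error bound.** The frequency $\hat\phi_k$ has mean $q_k$ and averages $m$ independent indicators, each with variance at most its mean. Hence $\mathbb E|\hat\phi_k-q_k|\le(\operatorname{Var}\hat\phi_k)^{1/2}\le\sqrt{q_k/m}$.

Choose $w_k\in[0,1]$ with $w_kq_k=\min(p_k,q_k)$. The triangle inequality along $\hat\phi_k\to w_k\hat\phi_k\to w_kq_k\to p_k$ gives
$$
\mathbb E|\hat\phi_k-p_k|
\;\le\;(q_k-w_kq_k)+w_k\sqrt{\frac{q_k}m}+(p_k-w_kq_k)
\;\le\;|q_k-p_k|+\sqrt{\frac{p_k}m},
$$
because $p_k+q_k-2\min(p_k,q_k)=|q_k-p_k|$ and $w_k^2q_k\le p_k$. Summing over $k$ and halving,
$$
\mathbb E\,D_{\rm TV}(\phi_\theta,p)
\;\le\;\varepsilon_{\rm opt}+\mathbb E\,D_{\rm TV}(\hat\phi,p)
\;\le\;\varepsilon_{\rm opt}+D_{\rm TV}(q,p)+\frac12\sqrt{\frac{K^*_{\rm eff}}m}.
$$
Since $q$ is an average of distributions within $Lr$ of $p$, we have $D_{\rm TV}(q,p)\le Lr$. This proves (5), and inserting $m\ge c\,n_gr^{d_{\mathcal X}}$ completes (a).

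**Radius.** By (6), both terms of $B(r^*)$ equal $Lr^*=(L^{d_{\mathcal X}}K^*_{\rm eff}/n_g)^{1/(d_{\mathcal X}+2)}$. Thus
$$
B(tr^*)=\big(t+t^{-d_{\mathcal X}/2}\big)\,Lr^*,
$$
and (a) gives (7). The factor in parentheses equals $2$ at $t=1$, exceeds $1$ for every $t>0$, and exceeds $2$ outside $[4^{-1/d_{\mathcal X}},2]$. This proves both claims about minimizing $B$. Finally, $K^*_{\rm eff}\le K$ by Cauchy–Schwarz, with equality for uniform $p$. $\blacksquare$

### C.3 Proof of the Extension to Random Contexts

Here $m-1$ is binomial with parameters $n_g-1$ and $\mu$. A standard calculation (compare Györfi et al., 2002, Lemma 4.1) gives
$$
\mathbb E\frac1m=\int_0^1\mathbb E\,s^{m-1}\,ds=\int_0^1(1-\mu+\mu s)^{n_g-1}\,ds\le\frac1{n_g\mu}.
$$
Apply (5) conditionally on the contexts and take expectations. By Jensen's inequality, $\mathbb E\,m^{-1/2}\le(n_g\mu)^{-1/2}\le(c\,n_gr^{d_{\mathcal X}})^{-1/2}$, which gives the bound $\varepsilon_{\rm opt}+C\,B(r)$. $\blacksquare$
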